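\documentclass[notitlepage,pra,10pt,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\pY}{{}^{p}Y}
\newcommand{\nY}{{}^{n}Y}
\newcommand{\pmu}{{}^{p}\mu}
\newcommand{\nmu}{{}^{n}\mu}

\begin{document}

\title{A One-Inequality Convergence Proof for Distributed Linear Programming with Dual Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note gives a short proof of the convergence theorem for Tao's distributed algorithm for linear programming. The proof rests on one inequality between function values: an iteration lowers the augmented Lagrangian at least as much as a single proximal step in all the primal variables. Monotonicity, feasibility and optimality of the accumulation points, the KKT conditions, and the rate $O(1/k^{1/2})$ all follow by choosing the comparison point. The proof uses no optimality conditions of the subproblems, no saddle point, and no outside convergence result. Two conditions that the original proof uses tacitly are made explicit: the proximal parameters are bounded above, and the upper bounds of the slack variables are inactive. Examples show that the theorem is false if either is omitted.
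\begin{description}
\item[Mathematics Subject Classification] 90C05, 90C06, 90C25, 68W15
\end{description}
\end{abstract}

\maketitle

\section{Introduction}

The algorithm considered here was proposed by Tao \cite{Tao2024} for the very large linear programs that occur in turbulence modeling. It distributes the constraints by global consensus, updates the primal variables by proximal Gauss-Seidel steps on an augmented Lagrangian, and moves the dual variables in the direction of descent. The main result, Theorem~1 of \cite{Tao2024}, states that if the dual sequences are bounded, then the accumulation points are optimal and satisfy the Karush-Kuhn-Tucker (KKT) conditions. Its proof takes nine lemmas. The first-order conditions of five kinds of subproblems are derived and then used three times: at the previous iterate, in the limit along subsequences of consecutive iterates, and at a saddle point assumed to exist. The sequel \cite{Tao2026} starts from the same kind of first-order conditions.

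The closest earlier work is that of Sun and Sun \cite{SunSun}. They observed that dual descent makes the augmented Lagrangian monotone, and they analyzed the unscaled update for one primal block. Their analysis pairs a sufficient decrease lemma with a separate estimate obtained from the optimality conditions of the subproblems, as is also usual for block coordinate descent \cite{Hongetal}. Accumulation points of the proximal Gauss-Seidel method were studied by Grippo and Sciandrone \cite{Grippo}.

The present proof needs only one estimate.
(i) Each block minimizer is compared with one trial value, and two telescoping sums give Lemma~\ref{lem:key}.
(ii) Taking the current iterate as the comparison point gives monotonicity and feasibility.
(iii) Passing to the limit in the same inequality gives optimality and the KKT conditions.
(iv) Moving the comparison point toward a solution gives the rate, with an explicit constant and at every iterate.
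There is no stationarity residual to estimate, and no need to show that consecutive iterates approach each other.

The ingredients have precedents. A cyclic sweep is treated as an inexact gradient step in \cite{SunHong}. A single-block method is compared with an auxiliary proximal step in \cite{Hongetal}. Sharp estimates for block Gauss-Seidel sweeps on composite quadratic problems are given in \cite{SSC}. We claim no priority for Lemma~\ref{lem:key} as a fact about coordinate descent; the point is that it alone carries the whole theorem. The device in (iv) is familiar from the analysis of proximal and conditional gradient methods \cite{Nesterov,Jaggi}.

Sections~\ref{sec:form} and \ref{sec:primal} describe the problem and the primal updates. Section~\ref{sec:conv} gives the dual updates and the complete proof. Section~\ref{sec:bounds}, on which that proof does not depend, shows why the two tacit conditions are needed and that the whole sequence converges. Section~\ref{sec:summary} discusses the scope of the results.

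\section{Formulation of the Problem}
\label{sec:form}

The linear program is
\begin{align}
\text{minimize } f(Z)\quad\text{over}\quad
\cC=\{Z\in[-u,u]:\ G_i(Z)\le0,\ i=1,\dots,N\},
\label{eq:LP}
\end{align}
where $u\in\mathbb{R}^n$, $u>0$, and vector inequalities are read componentwise. Equality constraints $H(Z)=0$ appear among the $G_i$ as $\pm H(Z)\le0$. The variable is split into $M$ subvectors, with $f(Z)=\sum_l f_lZ_l$ and $G_i(Z)=\sum_l G_{i,l}Z_l+G_{i,0}$.

Consensus block $i$ has a copy $X_i$ of $Z$ and slack variables $\pY_i$, $\nY_i$, $Y_i$. We collect $Z$, the copies, and the slack variables in one vector $w$. It ranges over the compact box $B$ given by
\begin{align*}
X_i,Z\in[-u,u],\qquad \pY_i,\nY_i\in[0,2u+\epsilon_Z],\qquad Y_i\in[0,u_{Y_i}],
\end{align*}
where $\epsilon_Z\ge0$. The residual $r=(r_1,\dots,r_N)$ and the dual vector $\lambda=(\lambda_1,\dots,\lambda_N)$ have the parts
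\begin{align*}
r_i(w)=\big(Z-X_i+\pY_i,\ X_i-Z+\nY_i,\ G_i(X_i)+Y_i\big),\qquad
\lambda_i=(\pmu_i,\nmu_i,\mu_i).
\end{align*}
The ordinary and augmented Lagrangians are
\begin{align*}
\ell(w,\lambda)=\sum_{i=1}^N f(X_i)+\langle\lambda,r(w)\rangle,\qquad
L(w,\lambda)=\ell(w,\lambda)+\sum_{i=1}^N\frac{\rho_i}{2}\Vert r_i(w)\Vert^2,\qquad \rho_i>0.
\end{align*}
As functions of $w$, the first is affine and the second is a convex quadratic whose Hessian $Q$ does not depend on $\lambda$.

Suppose that $w\in B$ and $r(w)=0$. Adding the first two parts of $r_i$ gives $\pY_i+\nY_i=0$. Since the slack variables are nonnegative,
\begin{align}
\pY_i=\nY_i=0,\quad X_i=Z\in\cC,\quad Y_i=-G_i(Z),\quad\text{and}\quad
L(w,\lambda)=\ell(w,\lambda)=Nf(Z)\ \text{ for all }\lambda.
\label{eq:zero}
\end{align}
For the converse, the slack variables must have enough room:
\begin{enumerate}
\item[(S)] $-G_i(Z)<u_{Y_i}$ for all $Z\in\cC$ and all $i$.
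\end{enumerate}
Under (S), the first three relations in \eqref{eq:zero} extend each $Z\in\cC$ to a point $w\in B$ with $r(w)=0$, which we call the \emph{lift} of $Z$.

\section{Update Rules for the Primal Variables}
\label{sec:primal}

List the blocks of $w$ as $w_1,\dots,w_J$: first the $X_{i,l}$ in lexicographic order, then the $Z_l$, then the $\pY_i$, $\nY_i$, and $Y_i$. Correspondingly, $B=B_1\times\dots\times B_J$. Starting from $w^0\in B$ and any $\lambda^0$, iteration $k$ computes, for $j=1,\dots,J$,
\begin{align}
w^{k+1}_j=\argmin_{x\in B_j}\Big\{
L\big((w^{k+1}_1,\dots,w^{k+1}_{j-1},x,w^k_{j+1},\dots,w^k_J),\lambda^k\big)
+\frac{\theta^k_j}{2}\Vert x-w^k_j\Vert^2\Big\}.
\label{eq:primal}
\end{align}
These are exactly the five primal rules of \cite{Tao2024}. In the notation used there, $\theta^k_j$ equals $\sigma^k_i$, $N\tau^k$, ${}^{p}\gamma^k_i$, ${}^{n}\gamma^k_i$, and $\gamma^k_i$ for the five kinds of blocks. Each subproblem there differs from \eqref{eq:primal} only by terms independent of $x$. Blocks that are updated there in parallel are not coupled in $L$, so updating them in turn gives the same result. We write $\Theta_k=\max_j\theta^k_j$.

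\section{Dual Updates and Proof of Convergence}
\label{sec:conv}

Put $r^k=r(w^k)$ and $L^k=L(w^k,\lambda^k)$. The dual update is
\begin{align}
\lambda^{k+1}=\lambda^k-D^{k+1}r^{k+1},
\label{eq:dual}
\end{align}
where $D^{k+1}$ is the diagonal matrix of the dual coefficients. Throughout, we assume the hypotheses of \cite[Theorem~1]{Tao2024}:
\begin{enumerate}
\item[(A)] All $\theta^k_j$ and all diagonal entries of the $D^k$ are at least some $a>0$, and $\{\lambda^k\}_k$ is bounded.
\end{enumerate}
That theorem also supposes the algorithm to be ``feasible'', which we do not need. For the assertions about optimality we use (S) and
\begin{enumerate}
\item[(P)] $\sup_k\Theta_k<\infty$.
\end{enumerate}
Both are tacit in \cite{Tao2024}, and neither can be omitted (Sec.~\ref{sec:bounds}).

\begin{lemma}
\label{lem:key}
Let $q=\sqrt J\,\Vert Q\Vert$ and $K_k=\Theta_k/2+q+q^2/(2a)$. For all $k$ and all $w\in B$,
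\begin{align}
L^{k+1}+a\Vert r^{k+1}\Vert^2\le L(w,\lambda^k)+K_k\Vert w-w^k\Vert^2.
\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi=L(\cdot,\lambda^k)$, $d=w^{k+1}-w^k$, and $h=w-w^k$, and regard the blocks $d_j$, $h_j$ as full vectors padded with zeros. The two paths
\begin{align*}
v_j=w^k+d_1+\dots+d_j,\qquad \bar v_j=w^k+h_1+\dots+h_j\qquad(0\le j\le J)
\end{align*}
lead from $w^k$ to $w^{k+1}$ and to $w$. The point $v_{j-1}+h_j$ competes with $v_j$ in \eqref{eq:primal}, so
\begin{align*}
\varphi(v_j)-\varphi(v_{j-1})+\frac a2\Vert d_j\Vert^2
&\le\varphi(v_{j-1}+h_j)-\varphi(v_{j-1})+\frac{\Theta_k}{2}\Vert h_j\Vert^2\\
&=\varphi(\bar v_j)-\varphi(\bar v_{j-1})+\langle Q(v_{j-1}-\bar v_{j-1}),h_j\rangle+\frac{\Theta_k}{2}\Vert h_j\Vert^2.
\end{align*}
The equality holds because $\varphi$ is quadratic with Hessian $Q$. Sum over $j$, using $\Vert v_{j-1}-\bar v_{j-1}\Vert\le\Vert d\Vert+\Vert h\Vert$ and $\sum_j\Vert h_j\Vert\le\sqrt J\,\Vert h\Vert$:
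\begin{align}
\varphi(w^{k+1})+\frac a2\Vert d\Vert^2\le\varphi(w)+q\Vert d\Vert\,\Vert h\Vert+\Big(q+\frac{\Theta_k}{2}\Big)\Vert h\Vert^2.
\label{eq:sweep}
\end{align}
Finally, $q\Vert d\Vert\,\Vert h\Vert\le\frac a2\Vert d\Vert^2+\frac{q^2}{2a}\Vert h\Vert^2$, and \eqref{eq:dual} gives
\begin{align}
\varphi(w^{k+1})=L^{k+1}+\langle D^{k+1}r^{k+1},r^{k+1}\rangle\ge L^{k+1}+a\Vert r^{k+1}\Vert^2.
\label{eq:dualdrop}
\end{align}
Substituting both into \eqref{eq:sweep} proves \eqref{eq:key}.
\end{proof}

The sequence $\{(w^k,\lambda^k)\}_k$ is bounded. Let $(w^\infty,\lambda^\infty)$ be any of its accumulation points. Under (P), put $K=\sup_kK_k<\infty$.

\begin{lemma}
\label{lem:limit}
We have $r(w^\infty)=0$, and $\{L^k\}_k$ is nonincreasing with limit $Nf(Z^\infty)$. Under (P), $w^\infty$ minimizes $\ell(\cdot,\lambda^\infty)$ over $B$.
\end{lemma}

\begin{proof}
With $w=w^k$, \eqref{eq:key} reads $L^{k+1}+a\Vert r^{k+1}\Vert^2\le L^k$. The bounded sequence $\{L^k\}_k$ is therefore nonincreasing and convergent, and $r^k\to0$. Hence $r(w^\infty)=0$, and by \eqref{eq:zero} the limit of $L^k$ is $L(w^\infty,\lambda^\infty)=\ell(w^\infty,\lambda^\infty)=Nf(Z^\infty)$.

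Under (P), pass to the limit in \eqref{eq:key} along a subsequence on which $(w^k,\lambda^k)\to(w^\infty,\lambda^\infty)$:
\begin{align*}
\ell(w^\infty,\lambda^\infty)\le L(w,\lambda^\infty)+K\Vert w-w^\infty\Vert^2\qquad\text{for all }w\in B.
\end{align*}
Replace $w$ by $w^\infty+t(w-w^\infty)$ with $0<t\le1$. The residual of this point is $t\,r(w)$, so its penalty is $O(t^2)$, and
$0\le t\,[\ell(w,\lambda^\infty)-\ell(w^\infty,\lambda^\infty)]+O(t^2)$.
Divide by $t$ and let $t\to0$.
\end{proof}

The main theorem is Lemma~\ref{lem:limit} written out in components. Let $I_T$ denote the indicator function of a box $T$. By definition, $-c\in\partial I_T(x)$ means that $x$ minimizes $\langle c,\cdot\rangle$ over $T$.

\begin{theorem}
\label{thm:main}
Assume (A). For every accumulation point and all $i$ and $l$, the following hold.
\begin{enumerate}
\item[(i)] The quantities $X^k_i-Z^k$, $\pY^k_i$, $\nY^k_i$, and $G_i(X^k_i)+Y^k_i$ tend to zero and vanish at $w^\infty$. Moreover $Y^\infty_i\ge0$ and $Z^\infty\in\cC$; in particular, $H(X^\infty_i)=0$.
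\item[(ii)] Under (P) and (S), $\pmu^\infty_i\ge0$, $\nmu^\infty_i\ge0$, $\mu^\infty_i\ge0$, $\langle\mu^\infty_i,G_i(X^\infty_i)\rangle=0$, and
\begin{align*}
-f_l^T+\pmu^\infty_{i,l}-\nmu^\infty_{i,l}-G_{i,l}^T\mu^\infty_i\in\partial I_{[-u_l,u_l]}(X^\infty_{i,l}),\qquad
-\sum_{i=1}^N(\pmu^\infty_i-\nmu^\infty_i)\in\partial I_{[-u,u]}(Z^\infty).
\end{align*}
\item[(iii)] $f(X^k_i)\to f(X^\infty_i)$ and $f(Z^k)\to f(Z^\infty)$. Under (P) and (S), $Z^\infty$ solves \eqref{eq:LP}.
\item[(iv)] $\{L^k\}_k$ is nonincreasing and $L^k/N\to f(Z^\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, (iv) holds, and every accumulation point satisfies \eqref{eq:zero} and $f(X^\infty_i)=f(Z^\infty)=\lim_kL^k/N$. Since $B$ is compact, a continuous function of $w^k$ that takes the same value at all accumulation points converges to that value. This gives (i) and the limits in (iii).

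Now assume (P) and (S). If $w$ is the lift of any $Z\in\cC$, then
$Nf(Z^\infty)=\ell(w^\infty,\lambda^\infty)\le\ell(w,\lambda^\infty)=Nf(Z)$,
which completes (iii).

As $\ell(\cdot,\lambda^\infty)$ is affine and $B$ is a product, each block of $w^\infty$ minimizes its own linear term. For $X_{i,l}$ and $Z$ this is what the two inclusions in (ii) say. The coefficients of $\pY_i$, $\nY_i$, $Y_i$ are $\pmu^\infty_i$, $\nmu^\infty_i$, $\mu^\infty_i$. By \eqref{eq:zero} and (S), every slack component of $w^\infty$ lies strictly below its upper bound. Its coefficient is therefore nonnegative, and is zero if the component is positive. Since $Y^\infty_i=-G_i(X^\infty_i)$, the rest of (ii) follows.
\end{proof}

The rate $O(1/k^{1/2})$ is estimated in \cite[Theorem~2]{Tao2024} from $\sum_k\Vert r^k\Vert^2<\infty$, which by itself does not give that bound at every $k$. Inequality \eqref{eq:key} does. Assume (S). The set $\cC$ is compact and, by Theorem~\ref{thm:main}(i), nonempty. Let $f^*$ be the optimal value, $w^*$ the lift of any solution, $R$ the diameter of $B$, and $e_k=L^k-Nf^*$. Then $e_k\ge0$ by Theorem~\ref{thm:main}(i) and (iv). Take $w=(1-t)w^k+tw^*$ in \eqref{eq:key}. Convexity and $L(w^*,\lambda^k)=Nf^*$ give
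\begin{align}
e_{k+1}+a\Vert r^{k+1}\Vert^2\le(1-t)e_k+K_kt^2\Vert w^*-w^k\Vert^2,\qquad 0\le t\le1.
\label{eq:rec}
\end{align}

\begin{theorem}
\label{thm:rate}
Assume (A), (P), and (S), and put $c=4KR^2$. Then $e_k+a\Vert r^k\Vert^2\le c/(k+1)$ for all $k\ge1$. In particular, $L^k-Nf^*=O(1/k)$ and $\Vert r^k\Vert=O(1/k^{1/2})$.
\end{theorem}

\begin{proof}
Take $t=2/(k+2)$ in \eqref{eq:rec}. For $k=0$ the right-hand side is at most $c/4$. For $k\ge1$ it is, by induction, at most
\begin{equation*}
\frac{k}{k+2}\cdot\frac{c}{k+1}+\frac{c}{(k+2)^2}\le\frac{c}{k+2}.\qedhere
\end{equation*}
\end{proof}

\section{Parameter Bounds, Slack Bounds, and Existence of Limits}
\label{sec:bounds}

We first examine (P). The statement in \cite{Tao2024} bounds the proximal parameters only from below. Its Lemmas~6(iv) and~9, however, discard terms such as $\sigma^k_i(X^{k+1}_i-X^k_i)$ on the ground that $X^{k+1}_i-X^k_i\to0$, and this step presumes an upper bound. To see that the conclusion can fail without one, take $n=N=M=1$ and
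\begin{align}
f(Z)=3Z,\qquad G(Z)=Z-u,
\label{eq:example}
\end{align}
for which the only solution is $Z=-u$. Let $\{\Theta_k\}_k$ be any positive sequence with $\sum_k1/\Theta_k<\infty$. Put
\begin{align*}
x_k=\sum_{m\ge k}\frac1{\Theta_m},\qquad u=x_0,\qquad u_Y=3u,\qquad
\rho=\frac14\min_k\Theta_k,\qquad \sigma^k=\Theta_k-3\rho.
\end{align*}
Let the other proximal parameters equal $\Theta_k$ and the dual coefficients equal $1$. Then
\begin{align*}
X^k=Z^k=x_k,\qquad \pY^k=\nY^k=0,\qquad Y^k=u-x_k,\qquad(\pmu^k,\nmu^k,\mu^k)=(1,0,-1)
\end{align*}
is a run of the algorithm. Indeed, at the stated new values, the subproblems for $X$ and $Z$ have derivative $1+\Theta_k(x_{k+1}-x_k)=0$, and the subproblem for $Y$ has derivative $-1+\Theta_k(x_k-x_{k+1})=0$. Those for $\pY$ and $\nY$ have derivatives $1$ and $0$ at their lower bounds. The residual vanishes, so the dual variables stay fixed. Conditions (A) and (S) hold, yet $Z^\infty=0$ is not optimal and $\mu^\infty<0$.

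Next we examine (S). The bound chosen in \cite{Tao2024} is
\begin{align*}
u_{Y_i}=\sum_{l,j}\vert G_{i,l,j}\vert\,u_{l,j}+G_{i,0}+\epsilon_{G_i}\qquad\text{for some }\epsilon_{G_i}\ge0,
\end{align*}
where $G_{i,l,j}$ is the $j$-th column of $G_{i,l}$. Lemmas~6(iv) and~8 of that paper treat this bound as inactive. The componentwise maximum of $-G_i$ on $[-u,u]$ is $\sum_{l,j}\vert G_{i,l,j}\vert u_{l,j}-G_{i,0}$. Thus (S) holds whenever $\epsilon_{G_i}>-2G_{i,0}$, and it holds for every $\epsilon_{G_i}>0$ once the sign of $G_{i,0}$ in the formula is reversed. Otherwise the bound may cut off the solution. In \eqref{eq:example} take $u=\epsilon_G=1$, so that $u_Y=1$, and let all parameters equal $1$. Then
\begin{align*}
X=Z=\pY=\nY=0,\qquad Y=1,\qquad(\pmu,\nmu,\mu)=(0,0,-3)
\end{align*}
is a fixed point: the residual vanishes, and so does every partial derivative of $L$ in $w$ except $\partial L/\partial Y=-3$, with $Y$ at its upper bound. Conditions (A) and (P) hold, and again $Z^\infty$ is not optimal and $\mu^\infty<0$.

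The supposed feasibility of the algorithm excludes neither example. As used in \cite[Sec.~V]{Tao2024}, it requires $L^0$ to be at least $Nf(Z^\infty)$ plus certain series of weighted squared residuals and increments. In both examples $f(Z^\infty)=0$. The series add up to $3x_0=L^0$ in the first and to $0=L^0$ in the second.

The first example marks exactly how fast $\Theta_k$ may grow if optimality is to be guaranteed.

\begin{proposition}
\label{prop:growth}
Assume (A), (S), and $\sum_k1/\Theta_k=\infty$. Then every $Z^\infty$ solves \eqref{eq:LP}.
\end{proposition}

\begin{proof}
Suppose that $e=\lim_ke_k=N(f(Z^\infty)-f^*)$ is positive. Let $\eta=\min\{a/2,\ e/(2R^2)\}$, and take $t=\eta/K_k\le1$ in \eqref{eq:rec}. Then $e_{k+1}\le e_k-\eta e/(2K_k)$. Since $K_k=O(\Theta_k)$, we have $\sum_k1/K_k=\infty$, which contradicts $e_k\ge0$.
\end{proof}

The existence of the separate limits and a faster rate are expected in \cite{Tao2024} but not proved. Both follow from \eqref{eq:rec} by an error bound argument in the manner of Luo and Tseng \cite{LuoTseng}. Here alone we use an outside result, Hoffman's theorem \cite{Hoffman}: for a nonempty polyhedron $W=\{x:Ex\le g\}$ there is a constant $\kappa$ such that $\operatorname{dist}(x,W)\le\kappa\Vert(Ex-g)_+\Vert$ for all $x$.

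\begin{proposition}
\label{prop:linear}
Assume (A), (P), and (S). Then $e_k\to0$ geometrically and $\{w^k\}_k$ converges. If the dual coefficients are bounded above, $\{\lambda^k\}_k$ converges as well.
\end{proposition}

\begin{proof}
By \eqref{eq:sweep} with $h=0$ and \eqref{eq:dualdrop},
$\frac a2\Vert w^{k+1}-w^k\Vert^2+a\Vert r^{k+1}\Vert^2\le e_k-e_{k+1}\le e_k$.
As $r$ is affine, it follows that $\Vert r^k\Vert=O(\sqrt{e_k})$. Since $e_k\le e_0$ and $\{\lambda^k\}_k$ is bounded,
\begin{align*}
\sum_if(X^k_i)-Nf^*\le e_k+\Vert\lambda^k\Vert\,\Vert r^k\Vert=O(\sqrt{e_k}).
\end{align*}
The lifts of the solutions form the polyhedron $W=\{w\in B:r(w)=0,\ \sum_if(X_i)\le Nf^*\}$. Hoffman's theorem gives a constant $C\ge1/K$ with $\operatorname{dist}(w^k,W)^2\le Ce_k$ for all $k$. In \eqref{eq:rec} let $w^*$ be the point of $W$ nearest to $w^k$, and let $t=1/(2KC)$. Then $e_{k+1}\le(1-t/2)e_k$. Hence $\sum_k\Vert w^{k+1}-w^k\Vert$ and $\sum_k\Vert r^k\Vert$ are finite. The first sum gives the convergence of $w^k$, and the second, with \eqref{eq:dual}, that of $\lambda^k$.
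\end{proof}

\section{Discussion and Summary}
\label{sec:summary}

All four assertions of the convergence theorem of \cite{Tao2024}, together with its rate estimate, follow from the single inequality \eqref{eq:key}. Three remarks delimit the result.

First, assertions (i) and (iv) and the limits in (iii) are proved under the printed hypotheses alone. Assertion (ii) and optimality are false under those hypotheses alone. They are proved under (P) and (S), which the original argument also uses and which can be arranged before the algorithm is run.

Second, boundedness of the dual sequences remains a hypothesis, as it is in \cite{Tao2024}. Nothing here shows that a given initialization produces bounded dual sequences. When they are bounded, the constant in Theorem~\ref{thm:rate} depends neither on their bound nor on the starting point.

Finally, the dual models with built-in bounds in \cite[Sec.~V]{Tao2024} and \cite{Tao2026} allow dual coefficients to vanish. They fall outside the hypotheses of the theorem and are not treated here.

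\end{document}
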